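# How slowly can a monitored quantum circuit purify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long $L$ qubits can stay mixed under randomly located single-qubit projective measurements, when the intervening unitaries are arbitrary but use no feedback. If exactly $pL$ qubits are measured per layer, Haar-random unitaries give a purification time of order $M=2^{(1-p)L}$. We construct Clifford circuits that last exponentially longer for every $0<p<1$, and a fixed Clifford unitary that outlasts any given power of $M$ for $p$ close enough to one. If each qubit is measured independently with probability $p$, the purification time of any circuit is $O(p^{-L})$, and the same unitary attains this exponent asymptotically as $p\to1$. For sufficiently small fixed $p$ and large $L$, the purification time can exceed the Hilbert space dimension $N=2^L$. We obtain $N^{1.42}$ in both models, and $N^{1.4}$ for a chain with bounded-depth unitary layers and independent measurements. Conversely, under independent measurements with $1/L\le p\le1/10$, every circuit of Calderbank–Shor–Steane type has purification time at most $(5L/p)[50\log(1/p)]^L$.

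## I. Introduction

An observer who keeps measuring a quantum system will usually come to know its state, but unitary dynamics can postpone this for a very long time. In the entangling phase of a monitored circuit on $L$ qubits [1], a maximally mixed state becomes pure only after a "purification time" $\tau_{\rm P}$ that is exponential in $L$ [2]. The simplest example is the monitored Haar-random quantum dot [3,4], in which measurement layers alternate with Haar-random unitaries on the whole Hilbert space of dimension $N=2^L$.

Bulchandani, Sondhi and Chalker [5] distinguished two versions of this model. In Model I, each qubit is measured independently with probability $p$, and a layer that measures every qubit arrives after a mean "rank-collapse time" $p^{-L}$. In Model II, exactly $pL$ qubits are measured per layer. They found the exact Lyapunov spectrum of Model II, deduced that $\tau_{\rm P}\sim M=2^{(1-p)L}$, and observed that this is exponentially shorter than $p^{-L}$.

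Other work on global Haar and Clifford dynamics also finds a purification time set by an effective Hilbert space dimension [3,6,7]. Simulations of local random Clifford circuits with random measurement locations find shorter times [7]. For general repeated measurements, purification occurs unless there is a "dark subspace" [8], and it is then exponentially fast [9]. The dependence of this general rate on system size and measurement frequency was raised as a question in Ref. [9].

One might therefore expect that Haar-random scrambling is the best protection available, and that $N$ is an absolute limit. We show that both expectations fail, keeping the two measurement models and allowing any unitaries that use no feedback:

- In Model II, the Haar value $M$ can be beaten exponentially for every $0<p<1$, and by an arbitrary power as $p\to1$.
- In Model I, one explicit unitary asymptotically attains the rank-collapse exponent as $p\to1$. No circuit can do better.
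- In both models, $\tau_{\rm P}\ge N^{1.42}$ is possible for sufficiently small $p$. In Model I, a spatially local circuit achieves $N^{1.4}$.

Our examples are all of Calderbank–Shor–Steane (CSS) type. For that class, in Model I at small $p$, we prove that the attainable power of $N$ grows no faster than $\log\log(1/p)$.

Several ingredients have precedents. Logical operators that move from layer to layer are the basis of Floquet codes [10]. A conserved parity protected by check measurements appears in monitored repetition codes [11]. Placke and Parameswaran [12] found that conserved products of many measured operators can be learned exponentially slowly. That structured codes beat random ones at low rate goes back to expurgation [13], and we count spacetime paths in the manner of Ref. [14]. The obstacle specific to our problem is that every layer offers a *complete* set of commuting observables, all measured with the same probability. Harmful measurements cannot simply be assigned a lower rate.

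Section II defines the purification time and records the Haar benchmark. Section III treats frequent measurements. Section IV develops the parity-conserving circuits and ends with the upper bound for CSS circuits.

## II. Models and timescales

### A. The purification time

Write $q=1-p$. Starting from $\rho_0=\mathbb 1/N$, time step $t$ applies a unitary $U_t$ and then measures $Z_i$ on a random set of qubits, drawn afresh in each layer. In Model II this set is uniform among those of size $m=pL$, assumed to be an integer. The locations must be random here, since otherwise the identity circuit would never purify. The $U_t$ may be random, but they are independent of the measurement locations and are not adapted to outcomes.

Let $\rho_t$ be the state conditioned on the whole record. Reference [5] defines $\tau_{\rm P}$ through a Lyapunov gap. That definition does not suit Clifford circuits, whose nonzero singular values are all equal. We instead use the nonincreasing quantity studied in Ref. [9] and set

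$$
F(t)=\mathbb E\sqrt{1-\operatorname{Tr}\rho_t^2},\qquad \tau_{\rm P}=\min\{t:F(t)\le 1/2\}. \tag{1}
$$

The average runs over unitaries, locations and Born-distributed outcomes. A lower bound on $\tau_{\rm P}$ for random unitaries therefore also holds for some deterministic sequence.

In a Clifford circuit $\rho_t$ is a normalized projector [15], so $F(t)\ge 2^{-1/2}\,\mathbb P(\rho_t\text{ is mixed})$. Since $1-2^{-1/2}>1/4$, we obtain the criterion

$$
\mathbb P(\rho_t\text{ is pure})\le\varepsilon t\ \text{ for all }t\quad\Longrightarrow\quad \tau_{\rm P}\ge\frac1{4\varepsilon}. \tag{2}
$$

### B. Haar-random dynamics and rank collapse

Consider a Haar-random $U$ followed by a layer whose $N/d$ projectors $P$ have rank $d$. For $\sigma=PU\rho U^\dagger P$, Schur's lemma on the antisymmetric square gives

$$
\mathbb E\left[(\operatorname{Tr}\sigma)^2-\operatorname{Tr}\sigma^2\right]=\frac{d(d-1)}{N(N-1)}\,(1-\operatorname{Tr}\rho^2).
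$$

Taking square roots, summing over outcomes and applying Jensen's inequality yields $F(t+1)\le\sqrt{1-\Gamma}\,F(t)$, where $\Gamma=\mathbb E[1/d]-1/N$. Hence $\tau_{\rm P}\le3/\Gamma$, and at fixed $p$,

$$
\tau_{\rm P}^{\rm Haar}=O\!\left((1-q/2)^{-L}\right)\ \text{in Model I},\qquad \tau_{\rm P}^{\rm Haar}=O(M)\ \text{in Model II}. \tag{3}
$$

The second estimate is the scale found in Ref. [5], so the improvements below are not an effect of using Eq. (1).

In Model I, a fully measured layer purifies any state. Thus $F(t)\le(1-p^L)^t$, and for *every* sequence of unitaries,

$$
\tau_{\rm P}\le 2p^{-L}. \tag{4}
$$

## III. Frequent measurements: approaching rank collapse

Let $L$ be even, and use the same unitary in every step,

$$
\langle y|U|x\rangle=N^{-1/2}(-1)^{x\cdot y+|x||y|},\qquad x,y\in\mathbb F_2^L, \tag{5}
$$

where $|x|$ is the Hamming weight. Write $\mathbf 1$ for the all-ones vector. The matrix $G=I+\mathbf 1\mathbf 1^T$ obeys $G^2=I$ over $\mathbb F_2$, and $U$ is the permutation $|x\rangle\mapsto|Gx\rangle$ followed by a Hadamard gate on each qubit. It is therefore Clifford. With $\bar Z=\prod_jZ_j$, conjugation by $U$ exchanges

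$$
X_i\longleftrightarrow \bar ZZ_i . \tag{6}
$$

**Theorem 1.** *For even $L$, the circuit (5) satisfies*

$$
\tau_{\rm P}\ge\tfrac14(1-p^2q)^{-L}\ge\tfrac14\,p^{-L}e^{-2q^2L/p}\quad\text{in Model I},
$$

$$
\tau_{\rm P}\ge\tfrac14\,M^{\log_2(1/(2q))}\quad\text{in Model II with }p>1/2.
$$

*Proof.* Let $B_s$ be the set of qubits left unmeasured in layer $s$, with $B_0=\emptyset$. Suppose that for each $1\le s\le t$ there is a qubit

$$
i_s\in B_s\setminus(B_{s-1}\cup B_{s+1}).
$$

We claim that the support $\mathcal H_s$ of $\rho_s$ is invariant under both $X_{i_s}$ and $\bar Z$, whatever the outcomes. For $s=1$ this holds because $\mathcal H_1$ is the whole range of the measurement projector.

Assume the claim for some $s<t$. Qubit $i_{s+1}$ has just been measured, so $\mathcal H_s$ is also invariant under $\bar ZZ_{i_{s+1}}$. By Eq. (6), $U\mathcal H_s$ is invariant under $\bar ZZ_{i_s}$ and $X_{i_{s+1}}$. Both operators commute with the next projector, so both preserve $\mathcal H_{s+1}$. Finally, $Z_{i_s}$ is measured in layer $s+1$ and acts on $\mathcal H_{s+1}$ as a scalar. This proves the claim.

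Two anticommuting unitaries cannot preserve a one-dimensional space. So $\rho_t$ can be pure only if $B_s\subset B_{s-1}\cup B_{s+1}$ for some $s\le t$. For a given $s$, this has probability at most $(1-p^2q)^L$ in Model I, and at most $\binom{2qL}{qL}/\binom L{qL}\le(2q)^{qL}$ in Model II. Now apply Eq. (2) and the identity $1-p^2q=p+q^2(1+p)$. ∎

Combining Theorem 1 with Eq. (4), the optimal growth rate of $\log\tau_{\rm P}$ per qubit in Model I is $q+O(q^2)$ as $p\to1$. The Haar rate is at most $q/2+O(q^2)$. When $q=O(L^{-1/2})$, the unitary (5) is optimal among all circuits up to a constant factor.

## IV. Parity-conserving circuits

### A. Mapping to paths of binary vectors

Put $W_t=U_t\cdots U_1$. In the Heisenberg picture, layer $t$ measures a random selection of the operators $W_t^\dagger Z_iW_t$. Any sequence of lists of $L$ independent commuting Pauli operators arises in this way from Clifford unitaries [15], so we may specify the lists directly.

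We call a Clifford circuit *CSS* if each listed operator is, up to sign, of the form $Z(v)=\prod_iZ_i^{v_i}$ or $X(c)=\prod_iX_i^{c_i}$. We call the vectors $v$ *pieces* and the vectors $c$ *checks*. In layer $t$ the pieces form a basis of some subspace $V_t\subset\mathbb F_2^L$, and the checks form a basis of $V_t^\perp$. Let $E_t$ and $C_t$ be the spans of the pieces and checks that are actually measured.

Denote the $Z$ and $X$ parts of the stabilizer group by $S_t$ and $R_t^\perp$. A layer keeps the stabilizers that commute with the measured operators, and adjoins the measured operators. Since $E_t\subset C_t^\perp$, this reads

$$
S_t=(S_{t-1}\cap C_t^\perp)+E_t,\qquad R_t=(R_{t-1}\cap C_t^\perp)+E_t, \tag{7}
$$

with $S_0=\{0\}$ and $R_0=\mathbb F_2^L$. The entropy of $\rho_t$ is $\dim R_t-\dim S_t$ bits, and it never increases.

In our remaining examples, the pieces of every layer sum to $\mathbf 1$. The parity $\bar Z$ is then conserved, and $\mathbf 1\in R_t$ for all $t$. Call a sequence of vectors a *path* if each step obeys

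$$
z_{s-1}\in C_s^\perp,\qquad z_{s-1}+z_s\in E_s. \tag{8}
$$

By Eq. (7), *if $\rho_t$ is pure, then there is a path from $z_0=0$ to $z_t=\mathbf 1$.* For independent, identically distributed layers, let $Q(z,z')$ be the probability that the step $z\to z'$ obeys Eq. (8). The probability that a given sequence is a path is then a product of entries of $Q$.

We will also use Hoeffding's comparison theorem [16, Theorem 4]. For a sum of draws from a finite population, the mean of any continuous convex function of the sum is no larger without replacement than with replacement.

### B. Arbitrary density: outlasting the Haar-random dot

**Theorem 2.** *In Model II, for every fixed $0<p<1$ there is $c>0$ such that, for all large $L$, some CSS circuit has $\tau_{\rm P}\ge e^{cL}M$.*

*Proof.* In each layer independently, choose $w=\lfloor\omega L\rfloor$ pieces uniformly among linearly independent tuples with sum $\mathbf 1$. Choose the checks as a uniformly random ordered basis of $V^\perp$. Let $a$ be the number of measured pieces, so that $m-a$ checks are measured.

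This ensemble is invariant under invertible linear maps fixing $\mathbf 1$, and these act transitively on the vectors outside $\{0,\mathbf 1\}$. For such a vector $z$,

$$
\mathbb P(z\in C^\perp\mid a)=\frac{2^{L-m+a}-2}{N-2}\le2^{a-m},\qquad \mathbb P(z\in E\mid a)\le\frac{2^a}{N-2}.
$$

Set $\gamma=2^{-m}\,\mathbb E\,4^a$. Since $|E|=2^a$, we have for $z\notin\{0,\mathbf 1\}$

$$
\sum_{z'}Q(0,z')=\mathbb E\,2^a,\qquad \sum_{z'}Q(z,z')\le\gamma,\qquad Q(z,\mathbf 1)\le\frac{\mathbb E\,2^a}{N-2},
$$

while $Q(0,\mathbf 1)=\mathbb P(a=w)$.

Every path from $0$ to $\mathbf 1$ contains a segment from $0$ to $\mathbf 1$ that avoids both in between. Sum over such segments and use $(\mathbb E\,2^a)^2\le\mathbb E\,4^a=\gamma N/M$. If $\gamma<1$, then Eq. (2) applies with

$$
\varepsilon=\mathbb P(a=w)+\frac{N}{N-2}\,\frac{\gamma}{1-\gamma}\,\frac1M . \tag{9}
$$

It remains to choose $\omega$ so that $M\,\mathbb P(a=w)$ and $\gamma$ are both exponentially small. The hypergeometric variable $a$ can be viewed as a sum of either $m$ or $w$ draws, so Hoeffding's theorem gives

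$$
\mathbb E\,4^a\le\min\{(1+3\omega)^m,\ (1+3p)^w\}. \tag{10}
$$

For $p<1/3$, take $p<\omega<1/3$. Then $a\le m<w$ for large $L$, and $\gamma\le[(1+3\omega)/2]^m$ is exponentially small.

For $p\ge1/3$, put $\omega_0=(1+p)/4\le p$. For $\omega<\omega_0$,

$$
\mathbb P(a=w)=\prod_{i=0}^{qL-1}\left(1-\frac w{L-i}\right)=e^{L[I(\omega)+o(1)]},\qquad I(\omega)=\int_0^q\log\left(1-\frac\omega{1-x}\right)dx .
$$

The integrand is strictly concave in $x$, and for $\omega=\omega_0$ it equals $-\log2$ at the midpoint. Hence $I(\omega_0)<-q\log2$. By monotone convergence the same inequality holds for $\omega$ slightly below $\omega_0$, and we fix such an $\omega$. This makes $M\,\mathbb P(a=w)$ exponentially small.

By Eq. (10), $\gamma$ is also exponentially small, provided that

$$
f(p)=\frac{4p\log2}{1+p}-\log(1+3p)\ge0 .
$$

The function $f$ vanishes at $0$, $1/3$ and $1$. Its derivative has a quadratic numerator, so $f$ has no further zeros in $[0,1]$. Since $f(1/2)=\frac13\log(128/125)>0$, the inequality holds on $[1/3,1]$. ∎

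### C. Low density: beyond the Hilbert space dimension

The factor $1/N$ behind Eq. (9) is the chance that a random vector happens to equal $\mathbf 1$. To suppress this coincidence, we make the pieces short. A path then needs many layers to randomize, and it must evade the checks in each of them.

Let $L=8w$. In each layer independently, take as pieces the indicator vectors of a uniformly random ordered partition of the sites into $w$ sets of size eight. Take as checks a uniformly random ordered basis of $V^\perp$, which has $7w$ elements.

**Theorem 3.** *There is $p_0>0$ such that, for fixed $0<p\le p_0$ and all large $L$ divisible by eight, this circuit has $\tau_{\rm P}\ge N^{1.42}$ in both models.*

Call $z$ *low* if $|z|\le\delta L$, *high* if $|z|\ge(1-\delta)L$, and *intermediate* otherwise. A *crossing* is a path with one low endpoint, one high endpoint and only intermediate vectors in between. We will prove the following estimate.

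**Lemma.** *There are $0<\delta<1/2$ and $p_0>0$ such that, for fixed $0<p\le p_0$, large $L$ and every $\ell\ge1$,*

$$
\mathbb P(\text{some crossing occupies exactly }\ell\text{ given consecutive layers})\le N^{-1.42}\,5^{-\ell}. \tag{11}
$$

*This holds in Model I, in Model II, and in Model I modified so that the last piece is always measured.*

Every path from $0$ to $\mathbf 1$ contains a crossing. Summing Eq. (11) over $\ell$ and over starting times gives Eq. (2) with $\varepsilon=N^{-1.42}/4$, which proves Theorem 3.

*Proof of the lemma.* We begin with Model I. Adding $\mathbf 1$ to every vector maps paths to paths, so it is enough to treat crossings from low to high.

If $z\notin V$, its list of inner products with the checks is uniform among nonzero lists. Each inner product equal to one must go unmeasured, which has probability $q$. Hence

$$
\mathbb P(z\in C^\perp\mid\text{partition})\le(1-p/2)^{7w}\le e^{-7pw/2}\qquad(z\notin V). \tag{12}
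$$

Moreover, $z\in V$ requires $|z|=8j$ for an integer $j$, in which case

$$
\mathbb P(z\in V)=\binom wj\Big/\binom{8w}{8j}\le\binom wj^{-7}. \tag{13}
$$

For intermediate $z$, this is at most $2^{-7\delta w}$.

We next construct a test function for $Q$. For $0\le x<1$, let $\lambda(x)$ be the positive root of

$$
(1-x)e^{\lambda}+xe^{-\lambda}=7/6 . \tag{14}
$$

It is smooth and increasing, with $1-x=(7/6-e^{-\lambda})/(2\sinh\lambda)$. Integrating the inverse function gives

$$
\int_0^1\lambda(x)\,dx=\log\frac76+\int_0^{6/7}\frac{7/6-y}{1-y^2}\,dy=\frac{13}{12}\log13-\log6>1.423\log2 .
$$

We can therefore fix a small $\delta$ with

$$
\int_\delta^{1-\delta}\lambda(x)\,dx-h(\delta)>1.422\log2, \tag{15}
$$

where $h$ is the binary entropy in nats.

Define $g$ by $g(\delta)=0$ and $g'=\lambda$ on $[\delta,1-\delta]$, extending $g'$ continuously by constants outside this interval. Let $\Lambda$ bound both $g'$ and its Lipschitz constant. Put

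$$
\phi(z)=e^{Lg(|z|/L)},\qquad \beta=pe^{8\Lambda}.
$$

Since $(7/6)^8<3.44$, we can fix $\eta>0$ with $(7/6)^8e^{32\Lambda\eta}\le3.45$. None of $\delta,\Lambda,\eta$ depends on $p$.

For a set $A$ of piece labels, let $v_A$ be the sum of those pieces. It lies in $E$ with probability $p^{|A|}$, and always

$$
\phi(z+v_A)\le e^{8\Lambda|A|}\phi(z). \tag{16}
$$

We can do better when $z$ is intermediate and $|A|\le\eta L$. Let $x=|z|/L$ and $\Delta=|z+v_A|-|z|$. As $|\Delta|\le8|A|$, Taylor's theorem gives

$$
\log\frac{\phi(z+v_A)}{\phi(z)}\le\lambda(x)\Delta+32\Lambda\eta|A| .
$$

Over the random partition, $\Delta$ is a sum of $8|A|$ signs drawn without replacement from a population in which a fraction $x$ is negative. Hoeffding's theorem and Eq. (14) therefore imply

$$
\mathbb E\,\phi(z+v_A)\le3.45^{|A|}\,\phi(z). \tag{17}
$$

Now split $(Q\phi)(z)=\sum_{z'}Q(z,z')\phi(z')$ into three contributions: $z\notin V$ with $|A|\le\eta L$; $z\notin V$ with $|A|>\eta L$; and $z\in V$. For intermediate $z$ and $\beta<1$, Eqs. (12), (13), (16) and (17) give

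$$
\frac{(Q\phi)(z)}{\phi(z)}\le e^{-7pw/2}(1+3.45p)^w+2^w\beta^{\eta L}+2^{-7\delta w}(1+\beta)^w .
$$

The first term is at most $e^{-pw/20}$. Choose $p_0$ so small that the other two terms also decay exponentially, and that $(1+\beta)^w\le N^{0.001}$. For large $L$ we then have $Q\phi\le e^{-cL}\phi$ on intermediate vectors, with $c=c(p)>0$.

There are at most $e^{Lh(\delta)}$ low vectors. Each has $\phi\le1$, and hence $Q\phi\le(1+\beta)^w$ by Eq. (16). Every high vector has $\phi\ge e^{Lg(1-\delta)}$. By Eq. (15), the expected number of upward crossings through $\ell$ given layers is at most

$$
e^{L[h(\delta)-g(1-\delta)]}(1+\beta)^we^{-cL(\ell-1)}\le N^{-1.421}e^{-cL(\ell-1)}. \tag{18}
$$

Model II is obtained by conditioning each layer on its most likely number of measurements, an event of probability at least $1/(L+1)$. The modified model is obtained by conditioning each layer on an event of probability $p$, which also exceeds $1/(L+1)$ for large $L$. Either change multiplies Eq. (18) by at most $(L+1)^\ell$. For large $L$, Eq. (11) follows in all three cases. ∎

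### D. Spatially local circuits

All-to-all gates are not needed in order to exceed $N$.

**Theorem 4.** *In Model I, for each fixed $0<p\le p_0$ there is an integer $n$ with the following property. For every multiple $L$ of $n$, some CSS circuit on a chain of $L$ qubits has $\tau_{\rm P}\ge N^{1.4}$, and each of its $U_t$ is a nearest-neighbour Clifford circuit of depth bounded independently of $L$ and $t$.*

*Proof.* Divide the chain into cells of $n=8w$ sites. In every cell and layer, draw pieces and checks independently as in Section IV C. In layer $t$, pair cell $j$ with cell $j+1$ whenever $j\equiv t \pmod 2$. For each pair, replace the two last pieces by their sum, and add a *link check* $X_iX_{i'}$ with one site in each of those two pieces.

The resulting $L$ operators commute and are independent, and the pieces still sum to $\mathbf 1$. We can take $W_t$ to be a product of Clifford gates on disjoint intervals of at most $2n$ sites. Then $U_t=W_tW_{t-1}^\dagger$ has nearest-neighbour depth bounded in terms of $n$.

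The restriction of a path to one cell is a path for that cell alone, with its last piece regarded as always measured. These single-cell models are independent. Each obeys Eq. (11) with $N$ replaced by $2^n$.

*Step 1: cells become clean.* Divide time into epochs of $T=\lceil10/p\rceil+4$ layers. In one single-cell model, restart from $R=\mathbb F_2^n$ at the beginning of each epoch and iterate

$$
R'_s=R_{s-1}\cap C_s^\perp,\qquad R_s=R'_s+E_s .
$$

Call layer $s$ *clean* if $R'_s=\{0,\mathbf 1\}$. Given the earlier layers, each of the following has probability $1-o(1)$ as $n\to\infty$:

1. $\dim E_s\le pn/7$.
2. $V_{s-1}\cap V_s=\{0,\mathbf 1\}$.
3. Either $R'_s\subset V_s$, or $\dim R'_s\le\dim R_{s-1}-pn/2$.

The first is the law of large numbers. For the second, Eq. (13) bounds the expected number of other common vectors by $\sum_{j=1}^{w-1}\binom wj^{-6}\to0$.

For the third, take a complement of $R_{s-1}\cap V_s$ in $R_{s-1}$. If its dimension exceeds $\lceil pn/2\rceil$, pass to a subspace of that dimension. By Eq. (12), the chosen space meets $C_s^\perp$ only in zero, except with probability $2^{pn/2+1}e^{-7pn/16}\to0$. The first alternative follows if we kept the whole complement, and the second follows otherwise.

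Suppose these properties hold throughout an epoch. If the first alternative holds in two consecutive layers, then property 2 makes the later one clean. If it does not, $\dim R$ falls by at least $pn/2-2pn/7>pn/5$ over those two layers. A clean layer thus occurs among the first $10/p+2$.

After a clean layer $s$, we have $R_s\subset V_s$ and $\dim R_s\le1+pn/7<pn/2$. The next layer must then satisfy the first alternative, so it is clean too. In particular, the last two layers of the epoch are clean.

*Step 2: neighbouring cells synchronize.* Say that the boundary between two cells is *synchronized* at time $s$ if layer $s+1$ is clean in both cells and measures their link check. For a path running from time $0$ beyond time $s$, the two restrictions of $z_s$ are then both $0$ or both $\mathbf 1$.

Every boundary has a link check in one of the last two layers of an epoch. For large $n$, a given epoch therefore contains a synchronization of a given boundary in its interior with probability at least $p/2$. These events are independent across epochs, and across boundaries of the same parity.

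*Step 3: purification requires a chain of crossings.* Fix a path from $0$ to $\mathbf 1$ on $[0,t]$. In each cell it makes an odd number of crossings, which occupy disjoint sets of layers. On each interior boundary, cut $[0,t]$ at the synchronization times into intervals that we call *gaps*. Give each end of the chain the single gap $[0,t]$.

Form a multigraph whose vertices are the gaps and whose edges are the crossings. A crossing joins the gaps that contain it on the two sides of its cell. This is well defined, because a cell is never intermediate at a synchronization time of either of its boundaries.

The two cells beside an interior gap agree at both of its endpoints, so that gap has even degree. The two end gaps have odd degree, and must therefore be connected. Choose a route between them that repeats no vertex. It consists of $r\ge L/n$ distinct crossings, with consecutive crossings sharing a gap.

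*Step 4: counting chains.* Let $\ell_i$ be the duration of the $i$th crossing. Let $\Delta_i$ be the time separating it from the next, with $\Delta_i=0$ if they overlap. For prescribed cells and time intervals, Eq. (11) bounds the probability of the chain by

$$
P_1=\prod_{i=1}^r2^{-1.42n}\,5^{-\ell_i}.
$$

The $i$th separating interval contains at least $\Delta_i/T-2$ whole epochs in which the shared boundary has no interior synchronization. Different intervals lie in different gaps. Keeping the parity class of boundaries with more of these epochs, we see that the probability is also bounded by

$$
P_2=(1-p/2)^{\frac12\sum_i(\Delta_i/T-2)} .
$$

It is consequently at most $P_1^{0.99}P_2^{0.01}$.

The first crossing lies in the first cell and has at most $t$ starting times. Given the durations and separations, each later crossing has two possible cells and at most $\ell_i+\ell_{i+1}+1\le(\ell_i+1)(\ell_{i+1}+1)$ positions. The sums over durations and separations factorize and converge. Thus

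$$
\mathbb P(\rho_t\text{ is pure})\le t\sum_{r\ge L/n}\left(D\,2^{-1.405n}\right)^r,
$$

where $D$ depends only on $p$. Take $n$ large enough for the preceding steps and for $D\,2^{-0.005n}\le1/5$. The right side is then at most $tN^{-1.4}/4$, and Eq. (2) completes the proof. ∎

### E. A limit on all CSS circuits

At small $p$, Eq. (4) leaves room for a power of $N$ as large as $\log_2(1/p)$. We now show that CSS circuits fall far short of this, whether or not they conserve a parity.

**Theorem 5.** *In Model I with $1/L\le p\le1/10$, every CSS circuit satisfies*

$$
\tau_{\rm P}\le\frac{5L}{p}\left[50\log(1/p)\right]^L .
$$

*Proof.* Condition on the unitaries. Suppose the current state is mixed, so that $S\subsetneq R$, and consider the next $T=2\lfloor1/p\rfloor+1$ layers.

No layer can satisfy both $V\cap R\subset S$ and $V^\perp\cap S^\perp\subset R^\perp$. Indeed, the second inclusion says $R\subset V+S$, which together with the first gives $R=(R\cap V)+S=S$. Exchanging $X$ and $Z$ swaps the two inclusions. We may therefore assume that $V\cap R\not\subset S$ in at least $\lfloor1/p\rfloor+1$ of the layers, which we call *exposed*.

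If no checks are measured and the measured pieces together span $E$, then Eq. (7) takes $(S,R)$ to $(S+E,R+E)$. The entropy has dropped as soon as $E$ contains the space $V$ of an exposed layer. We construct an event on which this happens.

Set $\epsilon=1/\log(1/p)$ and $j=\lceil pL\rceil$, so that $j\le2pL\le\epsilon L$. In unexposed layers, require that nothing is measured. In an exposed layer, select $d$ of its pieces that form a basis of $(V+E)/E$, where $E$ is the span accumulated so far.

- If $d>\epsilon L$, require that the layer measures exactly $j$ of these pieces and nothing else. This has probability at least $\binom djp^jq^L\ge(\epsilon/2)^jq^L$, and it raises $\dim E$ by $j$.
- If $d\le\epsilon L$, require that it measures exactly these $d$ pieces, and stop. This has probability at least $p^{\epsilon L}q^L=e^{-L}q^L$, and it makes $E\supset V$.

The first case occurs at most $L/j\le1/p$ times, so the second is reached. The entropy thus drops within $T$ layers with probability at least

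$$
\left(\frac{\epsilon\,q^T}{2e}\right)^L\ge\left[50\log(1/p)\right]^{-L}.
$$

Here we used $T\le2.1/p$ and $-\log q\le1.054\,p$. At most $L$ drops are needed, so the mean time to reach a pure state is at most $LT[50\log(1/p)]^L$. Since $F(t)\le\mathbb P(\rho_t\text{ is mixed})$, Markov's inequality gives the theorem. ∎

## V. Conclusion

The purification time of the Haar-random dot is not the longest that its measurements allow. In Model II it can be exceeded exponentially at every measurement density. In Model I, the separation between purification and rank collapse can be removed to leading order as $p\to1$. At sufficiently small $p$, even a local circuit can stay mixed for a power of $N$ larger than one. Our circuits are highly structured, so they do not contradict the conjecture of Ref. [5] about generic dynamics.

For CSS circuits in Model I at sufficiently small fixed $p$, Theorems 3 and 5 give

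$$
1.42\le\limsup_{L\to\infty}\frac{\log\sup\tau_{\rm P}}{\log N}\le\log_2\log(1/p)+6 .
$$

Feedback changes this answer qualitatively. Measuring any proper subset of the qubits reveals nothing about a qubit encoded in $|+\rangle^{\otimes L}$ and $|-\rangle^{\otimes L}$. Re-encoding after each layer therefore achieves a time of order $p^{-L}$, corresponding to the power $\log_2(1/p)$.

Several questions remain open. We do not know whether the optimal power of $N$ without feedback stays bounded as $p\to0$, or whether Theorem 5 extends to arbitrary unitaries. We have not improved on the Haar-random dot in Model I at intermediate $p$. Finally, we have no general upper bound for Model II, where fully measured layers never occur. It would be interesting to know whether that model admits purification times that are superexponential in $L$ at fixed $p$.
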